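# Three Ranks Are Enough: Learning Consideration Probabilities and Utilities from Plackett–Luce Rankings at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Plackett–Luce model with consideration (PL+C), a person notices each item independently and reports a top-$k$ ranking of the items noticed. Earlier work gives only bounds on the consideration probabilities, and its upper bounds need utilities from a separate experiment. We show that both consideration probabilities and utilities can be learned from the rankings alone, and we determine how many rankings this takes. Suppose that utilities are bounded and have variance bounded below, that the mean consideration set size $\mu$ is large and exceeds $k$ by a constant factor, and that each of the $n$ items is considered with probability at least $\rho$. For every $k\ge3$, the minimax sample complexity for relative error $\varepsilon$ is of order
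$$\frac1{\varepsilon^2}\left(\frac{\mu^3\log n}{k^3\rho}+\frac{\mu^4}{k^5}\right),$$
and a polynomial-time algorithm attains it. For $k=2$ learning is impossible, since very different models can have exactly the same top-2 distribution. Knowing the utilities saves a factor of order $(\mu/k)^2$ and makes two ranks sufficient. Finally, with four ranks and any error that is not exponentially small in $\mu$, we learn all items considered with probability at least $\rho$ at a cost that does not depend on the size of the universe.

## 1 INTRODUCTION

An item can be missing from a person's list of favorites because they like other items better, or because it never came to mind. The difference matters to anyone deciding what to recommend or advertise. The Plackett–Luce model (Luce, 1959; Plackett, 1975) allows only the first explanation. Aoki-Sherwood et al. (2025) added the second by placing an independent consideration stage before the ranking stage, and asked what top-$k$ rankings reveal about each item's chance of being considered.

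They showed that these probabilities are not identifiable in general, and went on to bound them. Their intervals do not shrink to points as the sample grows, and the upper endpoints require known utilities. However, for $k<n$ their non-identifiable examples use infinite utilities. This leaves the main statistical question open. With ordinary utilities, can ranked lists separate preference from consideration, and how much data does it take?

**The present work.** We answer this question, up to constant factors, when consideration sets are large. The answer rests on how an item's share of the top $m$ positions varies with $m$. That share is approximately a quadratic in $m/\mu$, where $\mu$ is the mean consideration set size, and its three coefficients carry different information.

- The constant term gives the product of the item's consideration probability and its Plackett–Luce weight.
- The linear term gives the weights up to a common additive constant. A well-liked item appears early if it was considered at all, so its share falls with depth.
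- The quadratic term gives the missing constant, and with it the absolute level of consideration.

We turn this expansion into an algorithm that corrects its own approximation error. It reads only the top-$m$ appearance rates at three depths, the same kind of statistics that the earlier bounds use. We then prove that no estimator improves on its sample size by more than a constant factor, even one that reads entire rankings.

The third rank cannot be dropped. Top-2 data contain $n(n-1)$ probabilities for $2n-1$ parameters, yet we construct two far-apart models for which all of these probabilities agree. We also find the optimal rate when utilities are known. Lastly, we show that a fourth rank removes any need to estimate the long tail of rarely considered items.

## 2 RELATED WORK

The closest work is Aoki-Sherwood et al. (2025). We take from it the PL+C model, the use of top-$m$ rates, and the assumption $\mu\ge\alpha k$, with its Chernoff bound on discarded consideration sets. That paper also shows that rankings reveal the order of the utilities. We know of no earlier consistent estimator or sample complexity bound for the PL+C parameters.

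Two-stage choice models go back to Manski (1977), and independent consideration was characterized by Manzini and Mariotti (2014). For single choices, identification usually comes from varying the menu (Cattaneo et al., 2020) or item characteristics such as prices (Abaluck and Adams-Prassl, 2021; Barseghyan et al., 2021). Dardanoni et al. (2020) use a single menu to recover the distribution of attention across people, given known preferences or choices on three occasions. In our setting there is one menu, there are no covariates, and each person gives one list.

For rankings, Hajek et al. (2014) give minimax rates under Plackett–Luce when the compared sets are observed. Chen et al. (2026) correct for exposure by inverse probability weighting, with propensities fitted to item covariates. Differences between rank positions have also been modeled directly (Hausman and Ruud, 1987; Awadelkarim and Ugander, 2024). Here such differences arise from consideration and are used to measure it.

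Our tools include the exponential representation of Plackett–Luce (see Yellott, 1977). With consideration, each item's clock has the cure-model distribution of Berkson and Gage (1952). Our first algorithm is a form of the method of simulated moments (McFadden, 1989).

## 3 PRELIMINARIES

Each item $i\in\{1,\dots,n\}$ has a utility $u_i\in\mathbb R$ and a consideration probability $p_i\in(0,1]$. Items enter the consideration set independently, conditioned on at least $k$ entering. Then $k$ considered items are drawn in order without replacement, with probabilities proportional to $e^{u_i}$. We observe only the resulting lists, which are independent across people. Write $q_{i,m}$ for the probability that $i$ is in the top $m$ positions, where $m\le k$.

**Races.** Given positive vectors $\theta=(a,w)$, let the items have independent arrival times $T_i\in(0,\infty]$ with distribution functions
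$$F_i(t)=\min\left\{1,\ \frac{a_i}{w_i}\left(1-e^{-w_it}\right)\right\}$$
and densities $f_i$. If $w_i\propto e^{u_i}$ and $a_i=p_iw_i$, then item $i$ arrives with probability $p_i$, at an exponential time of rate $w_i$. Conditioned on at least $k$ arrivals, the first $k$ therefore form a PL+C ranking. Multiplying $a$ and $w$ by the same constant only changes the unit of time. The minimum in the definition lets an algorithm pass through guesses with $a_i>w_i$.

**Assumptions.** Fix $B>0$, $\sigma>0$ and $\alpha>1$. A model is *$(\mu,\rho)$-admissible* if

- **(A1)** $|u_i-u_j|\le B$ for all $i,j$;
- **(A2)** $\mu\le\sum_ip_i\le2\mu$;
- **(A3)** $\displaystyle\sum_{i<j:\ p_i,p_j\ge\rho}p_ip_j(u_i-u_j)^2\ge\sigma^2\Big(\sum_ip_i\Big)^2$.

Let $\Theta(n,\mu,\rho)$ be the set of admissible models on $n$ items with every $p_i\ge\rho$. For these models, (A3) says that the $p$-weighted variance of the utilities is at least $\sigma^2$. Throughout, we assume
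$$\mu\ge\max\{\alpha k,\mu_0\}\qquad\text{and}\qquad 0<\varepsilon\le\varepsilon_0.$$
The large constant $\mu_0$, the small constant $\varepsilon_0$, and all positive constants $C,c$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $B,\sigma,\alpha$.

An estimate is *$\varepsilon$-accurate* if $|\log(\hat p_i/p_i)|\le\varepsilon$ and $|(\hat u_i-\hat u_j)-(u_i-u_j)|\le\varepsilon$ for all $i,j$. The *sample complexity* of a class is the least number of rankings with which some estimator is $\varepsilon$-accurate with probability at least $9/10$ on every model in the class.

## 4 JOINT INFERENCE OF UTILITY AND CONSIDERATION

### 4.1 Learning from two ranks is impossible

We start by showing that first and second choices are not enough, even in a well-behaved model. Appendix A contains the proofs not given in the main text.

**Theorem 4.1.** *For every sufficiently large even $n$, there are two PL+C models with $k=2$ that have the same distribution of rankings and the following form. Each has $n/2$ identical items of type 1 and $n/2$ identical items of type 2. The triple $(p_1,\,p_2,\,e^{u_2-u_1})$ is within $0.01$ of $(\frac12,\frac12,2)$ in one model, and within $0.01$ of $(\frac14,\frac13,\frac32)$ in the other.*

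Both models belong to $\Theta(n,\,0.28n,\,1/5)$ with $B=1$ and $\sigma=1/10$. So that class has infinite sample complexity for $k=2$.

### 4.2 Learning from three ranks is possible

Our main result gives the sample complexity for every longer list. Define
$$N_{\rm known}=\frac1{\varepsilon^2}\left(\frac{\mu\log n}{k\rho}+\frac{\mu^2}{k^3}\right),\qquad N_{\rm joint}=\left(\frac\mu k\right)^2N_{\rm known}.$$

**Theorem 4.2.** *Let $\sigma\le B/5$ and $2\rho\le\mu/n\le1/4$.*

1. *For $k\ge3$, the sample complexity of $\Theta(n,\mu,\rho)$ is $\asymp N_{\rm joint}$.*
2. *For $k\ge2$, if the estimator is given the utilities, it is $\asymp N_{\rm known}$.*

*The upper bounds are attained in polynomial time, and they hold without the restrictions on $\sigma$ and $\mu/n$. The lower bounds hold even if only $p$ is to be estimated.*

The theorem follows from Theorems 5.2, 6.3 and 6.4. In each rate, the first term pays for the rarest items and the second pays for the overall level of consideration. For example, when $\rho$ is a constant, joint learning from top-3 lists takes order $n^4/\varepsilon^2$ rankings. The level remains the harder part until $k\asymp\sqrt{n/\log n}$, and the cost falls to order $(\log n)/\varepsilon^2$ when $k\asymp n$.

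Our algorithm is not told $\mu$ or $\rho$, which gives the following uniqueness statement.

**Corollary 4.3.** *Let $k\ge3$. Consider the models that satisfy (A1), have $p$-weighted utility variance at least $\sigma^2$, and have $\sum_ip_i\ge\max\{\alpha k,\mu_0\}$. Among these, the top-1, top-2 and top-3 rates determine $p$ exactly, and determine $u$ up to an additive constant.*

Some condition like (A3) is needed for polynomial rates. Suppose all utilities are equal. We can then generate a ranking by sorting the items by $U_i/p_i$, for independent uniform $U_i\in[0,1]$, and keeping those with $U_i/p_i\le1$. Halving $p$ merely lowers this threshold to $1/2$. If $\sum_ip_i\ge4k$, a Chernoff bound shows that this moves the top-$k$ distribution by at most $\exp(-\sum_ip_i/16)$ in total variation.

## 5 LOWER BOUNDS

Each of the four terms in Theorem 4.2 comes from a way of changing consideration probabilities that is hard to see in rankings.

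**Lemma 5.1.** *Let $(u,p)$ satisfy (A1) and (A2), with $\max_jp_j\le3/4$ and $\max_ju_j=0$. Each change below moves some $\log p_j$ by more than $2\varepsilon$. The Kullback–Leibler divergence between the old and new top-$k$ distributions, in either direction, is at most $C\varepsilon^2$ times the quantity shown.*

| | Change | Divergence |
|---|---|---|
| (i) | Multiply one $p_i$ by $e^{-3\varepsilon}$ | $p_i\,k/\mu$ |
| (ii) | Multiply every $p_j$ by $e^{-3\varepsilon}$ | $k^3/\mu^2$ |
| (iii) | Multiply one $p_i$ by $e^{-3\varepsilon}$ and add $3\varepsilon$ to $u_i$ | $p_i\,k^3/\mu^3$ |
| (iv) | Add $3\varepsilon$ to every $e^{u_j}$, keeping every $p_je^{u_j}$ fixed | $k^5/\mu^4$ |

To prove this, we reveal the first $k$ arrival times to the observer, which can only increase the divergence. Change (iv) needs a further step. Rankings do not depend on how time is measured, so we first distort the clock of the new race in a way that cancels the leading effect of the change for all items at once.

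**Theorem 5.2.** *Let $\sigma\le B/5$ and $2\rho\le\mu/n\le1/4$. Estimating every $\log p_i$ to within $\varepsilon$, with probability $9/10$ throughout $\Theta(n,\mu,\rho)$, requires $cN_{\rm joint}$ rankings. If the utilities are given, it requires $cN_{\rm known}$.*

## 6 UPPER BOUNDS

Choose the unit of time so that the true race $\theta=(a,w)$ has $\sum_ia_i=1$. That is, $w_i=e^{u_i}/\sum_jp_je^{u_j}$. Let $\omega_i=w_i-\sum_ja_jw_j$ be the centered weights. Since $\sum_ia_i\omega_i^2=\sum_{i<j}a_ia_j(w_i-w_j)^2$, assumptions (A1)–(A3) give
$$w_i\asymp\frac1\mu,\qquad a_i\asymp\frac{p_i}\mu,\qquad \sum_ia_i\omega_i^2\asymp\frac1{\mu^2},\qquad\|\omega\|_\infty\asymp\frac1\mu.\tag{1}$$

Call a race $\theta'=(a',w')$ *regular* if $\sum_ia'_i=1$, $a'_i\le L/\mu$, and $1/(L\mu)\le w'_i\le L/\mu$ for all $i$. We fix $L=L(B,\sigma)$ so that $\mu\|\omega\|_\infty$ and every $\mu w_i$ lie in $[8/L,\,L/8]$.

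We examine the depths $m\in\{\ell,2\ell,3\ell\}$ that are at most $k$, and write
$$\tau=\ell/\mu.$$
The next two lemmas hold for every integer $\ell\ge1$ with $\tau\le\tau_0$, where $\tau_0\le1/4$ is a small constant. Their implicit constants do not depend on $\tau_0$. The algorithms use $\ell=\max\{1,\lfloor\tau_0k\rfloor\}\asymp k$, and we take $\mu_0\ge1/\tau_0$.

The first lemma yields closed-form initial estimates of $a$ and $\omega$.

**Lemma 6.1.** *With $\bar a=\sum_ja_j^2$,*
$$\frac{q_{i,m}}m=a_i\left[1+a_i-\bar a-\frac{m+1}2\,\omega_i+O(\tau^2)\right].$$

These estimates are biased, and they leave the mean weight undetermined. To go further, we compare the true rates with those of a guess $\theta'$. Split the error of the guess as
$$a'_i=a_i(1+x_i),\qquad w'_i=w_i+\delta+v_i,\qquad\text{where }\sum_ia_iv_i=0,$$
and put
$$X=\|x\|_\infty,\qquad V=\mu\|v\|_\infty,\qquad\Delta=\mu|\delta|,\qquad R=\tau X+\tau^2V+\tau^3\Delta.$$
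Let $q^*_{i,m}$ denote the top-$m$ rate without conditioning on $k$ arrivals.

**Lemma 6.2.** *There is a constant $\eta>0$ such that every regular $\theta'$ with $X,V,\Delta\le\eta$ satisfies*
$$\frac{q_{i,m}(\theta')-q_{i,m}(\theta)}m=a_i\left[x_i-\frac{m+1}2\,v_i-\frac{(m+1)(m+2)}6\,\delta\,\omega_i+O(R)\right].\tag{2}$$
*For every regular $\theta'$ with $X\le1/2$, the same formula holds with $q^*_{i,m}(\theta')$ in place of $q_{i,m}(\theta')$, and $O(R+e^{-c\mu})$ in place of $O(R)$.*

The remainder $R$ vanishes at the true parameters, so repeated correction removes all of the bias. A first difference in $m$ estimates $v$. A second difference, pooled over items, estimates $\delta$.

---

**Algorithm 1: Learning utilities and consideration probabilities.**

**Input:** empirical rates $\hat q$ and $\check q$ from two independent samples of $N$ rankings each.

1. For each $i$, set $a'_i=\hat q_{i,\ell}/\ell$ and $s_i=\frac2\ell\big(1-\frac{\hat q_{i,2\ell}}{2\hat q_{i,\ell}}\big)$. Then set $w'_i=s_i+2\|s\|_\infty$ and $\kappa=\sum_ia'_is_i^2$.
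2. Repeat for $J=\lceil\log N\rceil$ rounds:
   - *Item step.* Simulate $\tilde q$, and let $d_{i,m}=(\tilde q_{i,m}-\hat q_{i,m})/m$. Update
   $$\hat v_i=\frac{2(d_{i,\ell}-d_{i,2\ell})}{\ell a'_i},\qquad w'_i\leftarrow w'_i-\hat v_i,\qquad a'_i\leftarrow a'_i-d_{i,\ell}-\frac{\ell+1}2a'_i\hat v_i,$$
   and rescale $a'$ to sum to 1.
   - *Level step.* Simulate $\tilde q$ again, and let $d_{i,m}=(\tilde q_{i,m}-\check q_{i,m})/m$. Subtract from every weight $w'_j$ the number
   $$\hat\delta=-\frac3{\ell^2\kappa}\sum_is_i\,(d_{i,\ell}-2d_{i,2\ell}+d_{i,3\ell}).$$
3. Return $\hat p_i=\min\{1,a'_i/w'_i\}$ and $\hat u_i=\log w'_i$.

To *simulate $\tilde q$*, compute the empirical rates of $JN$ fresh races with the current $(a',w')$. From the second round on, redraw any race with fewer than $k$ arrivals. The algorithm reports failure if $(a',w')$ is undefined or not positive, or if a simulation needs more than $4JN$ draws.

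---

**Theorem 6.3.** *Let $k\ge3$ and $N\ge CN_{\rm joint}$. On every model in $\Theta(n,\mu,\rho)$, Algorithm 1 is $\varepsilon$-accurate with probability at least $9/10$. It uses $O(nN\log n\log^2N)$ operations, counting elementary functions and uniform random draws at unit cost.*

If the utilities are known, then $w$ is known up to scale. The linear term of (2) determines that scale, so two depths suffice.

**Theorem 6.4.** *Let $k\ge2$ and $N\ge CN_{\rm known}$. A variant of Algorithm 1 that is given the utilities has the same guarantees.*

## 7 APPLICATION TO LONG-TAILED UNIVERSES

In a very large catalog, most items may never appear in the data. They cannot be estimated, and hence cannot be simulated, although together they fill many ranked positions. With one more rank we can avoid simulating anything.

The reason is the identity $f_i=a_i-w_iF_i$, which holds in every PL+C race. For a guess $(a',w')$ and $i\ne j$, define
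$$Z_{ij}=\big(a'_i-w'_i\mathbf 1\{T_i<T_j\}\big)\cdot\mathbf 1\{j\text{ is among the first }m\text{ arrivals other than }i\}.$$
This statistic can be read from a top-$(m+1)$ list. Let $G_m(t)$ be the probability that fewer than $m$ items other than $i$ and $j$ have arrived by time $t$. In the unconditioned race,
$$\mathbb E Z_{ij}=\int_0^\infty(a'_i-w'_iF_i)\,f_j\,G_m\,dt.\tag{3}$$
At the true parameters this equals $\int f_if_jG_m$. So $\mathbb EZ_{ij}=\mathbb EZ_{ji}$, whatever the parameters of the other items.

**Theorem 7.1.** *Let $k\ge4$ and $e^{-c\mu}\le\varepsilon\le\varepsilon_0$. There is a polynomial-time algorithm that, given $\mu$, $\rho$ and*
$$\frac C{\varepsilon^2}\left(\frac{\mu^3\log(\mu/\rho)}{k^3\rho}+\frac{\mu^4}{k^5}\right)$$
*rankings from a $(\mu,\rho)$-admissible model on any number of items, does the following with probability at least $9/10$. It returns a set $H\supseteq\{i:p_i\ge\rho\}$ and estimates that are $\varepsilon$-accurate on $H$. If $\rho\le1/10$ and $\sigma\le B/5$, this sample size is optimal up to a constant factor.*

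## 8 DISCUSSION

Under (A1)–(A3) and with large consideration sets, three ranks separate preference from consideration, and two do not. The rates also bear on survey design. Increasing the list length by a large factor $r$ reduces the number of respondents needed by a factor of order between $r^3$ and $r^5$. Exact knowledge of the utilities is worth a factor of order $(\mu/k)^2$.

Our results have limits. We have not computed $\mu_0$ or the other constants, so the theorems do not certify any particular small dataset. Whether top-3 lists determine both $u$ and $p$ when $\mu<\mu_0$ is not settled here, nor is the best dependence on $B$ and $\sigma$. We also do not know whether Theorem 7.1 holds for $k=3$ or for arbitrarily small $\varepsilon$. Finally, all of our bounds assume independent consideration and common utilities.

## References

Abaluck, J. and Adams-Prassl, A. (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. *Quarterly Journal of Economics*, 136(3).

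Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Aoki-Sherwood, B., Bregou, C., Liben-Nowell, D., Tomlinson, K., and Zeng, T. (2025). When the universe is too big: Bounding consideration probabilities for Plackett–Luce rankings. *AISTATS*, PMLR 258:2368–2376. arXiv:2401.11016.

Awadelkarim, A. and Ugander, J. (2024). Statistical models of top-$k$ partial orders. *KDD*. arXiv:2406.15893.

Barseghyan, L., Molinari, F., and Thirkettle, M. (2021). Discrete choice under risk with limited consideration. *American Economic Review*, 111(6).

Berkson, J. and Gage, R. P. (1952). Survival curve for cancer patients following treatment. *Journal of the American Statistical Association*, 47.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cattaneo, M. D., Ma, X., Masatlioglu, Y., and Suleymanov, E. (2020). A random attention model. *Journal of Political Economy*, 128(7).

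Chen, Y.-C., Fuh, C. C., and Tsai, S. E. (2026). Learning preference from observed rankings. arXiv:2602.16476.

Dardanoni, V., Manzini, P., Mariotti, M., and Tyson, C. J. (2020). Inferring cognitive heterogeneity from aggregate choices. *Econometrica*, 88(3).

Hajek, B., Oh, S., and Xu, J. (2014). Minimax-optimal inference from partial rankings. *NeurIPS*.

Hausman, J. A. and Ruud, P. A. (1987). Specifying and testing econometric models for rank-ordered data. *Journal of Econometrics*, 34.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104(6).

Luce, R. D. (1959). *Individual Choice Behavior*. Wiley.

Manski, C. F. (1977). The structure of random utility models. *Theory and Decision*, 8(3).

Manzini, P. and Mariotti, M. (2014). Stochastic choice and consideration sets. *Econometrica*, 82(3).

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, 57(5).

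Plackett, R. L. (1975). The analysis of permutations. *Applied Statistics*, 24(2).

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15(2).

## A DEFERRED PROOFS

We write $\lambda_i=f_i/(1-F_i)$ for the hazard rate of item $i$. In a PL+C race, $\lambda_i(0)=a_i$ and $\frac d{dt}\log\lambda_i=\lambda_i-w_i$.

### A.1 Two ranks

**Proof of Theorem 4.1.** Let $n=2h$. Give type $r\in\{1,2\}$ the parameters $a_r$ and $w_r=a_r+b_r$. In this proof only, choose the unit of time so that $a_1+a_2=1$.

*A new clock.* Put $H_r=-\log(1-F_r)$, and measure time by $s=H_1+H_2$. Let
$$\phi(s)=\frac{dH_1}{ds}=\frac{\lambda_1}{\lambda_1+\lambda_2}=\phi_0+\phi_1s+\phi_2s^2+O(s^3).$$
For parameters in a compact set of positive values, $\phi$ is jointly smooth in the parameters and in $s\in[0,s_0]$, for some $s_0>0$. We have $\log\lambda_r=\log a_r-b_rt-a_rb_rt^2/2+O(t^3)$ and $t=s+(a_1b_1+a_2b_2)s^2/2+O(s^3)$. Hence
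$$\log\frac\phi{1-\phi}=\log\frac{a_1}{a_2}-(b_1-b_2)s-\big[(a_1b_1+a_2b_2)(b_1-b_2)+a_1b_1-a_2b_2\big]\frac{s^2}2+O(s^3).$$
So $\phi_0=a_1$ and $\phi_1=-a_1a_2(b_1-b_2)$, and $(\phi_0,\phi_1,b_2)$ are smooth coordinates for the model. Adding $\delta$ to both $b_1$ and $b_2$ fixes $\phi_0$ and $\phi_1$, and adds $-a_1a_2\delta(w_1-w_2)/2$ to $\phi_2$.

*Two families of models.* Model I has $a=(\frac13,\frac23)$ and $b=(\frac13+\zeta,\frac23)$, with $|\zeta|\le10^{-3}$. Model II has $b_2=\frac43$, and its $\phi_0$ and $\phi_1$ exceed those of Model I by $\xi_0/h^2$ and $\xi_1/h$, with $\xi_0,\xi_1$ bounded. Up to $O(1/h)$, Model II is Model I with $\delta=\frac23$ added. For large $h$, both models therefore have the form stated in the theorem. It remains to choose $\xi_0,\xi_1,\zeta$. From now on, $a_r$ and $\phi_1$ refer to Model I.

For $0\le z\le s_0h$,
$$g(z):=h^2(\phi^{\rm II}-\phi^{\rm I})(z/h)=\xi_0+\xi_1z+\Gamma z^2+O\Big(\frac{z^2+z^3}h\Big),\qquad\Gamma=\tfrac2{27}\big(\tfrac23-\zeta\big).$$
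Thus, for $d=0,1,2$,
$$m_d:=\int_0^{s_0h}\frac{z^de^{-z}}{d!}\,g(z)\,dz=M_d+O(1/h),\qquad M_d:=\xi_0+(d+1)\xi_1+(d+1)(d+2)\Gamma.$$

*Comparing the distributions.* Let $P_1$ be the probability that the first item has type 1. Let $P_{12}$ and $P_{21}$ be the probabilities of the two mixed type sequences. By symmetry within types, these three numbers determine the top-2 distribution. No item has arrived by time $s$ with probability $e^{-hs}$. Substituting $s=z/h$ and integrating over $[0,s_0h]$ gives
$$P_1=\int e^{-z}\phi\,dz,\qquad P_{12}=\int e^{-z}h(e^{H_1}-1)(1-\phi)\,dz,\qquad P_{21}=\int e^{-z}h(e^{H_2}-1)\phi\,dz,$$
up to errors $O(e^{-ch})$ that account for later arrivals and for conditioning.

Let $\partial$ denote Model II minus Model I, and let $\tilde g(z)=\int_0^zg$. Then $\partial\phi=g/h^2$ and $\partial H_1=-\partial H_2=\tilde g/h^3$. Up to $e^{-z}h^{-2}$ times a polynomial in $z$, the integrand of $h^2\partial P_{12}$ is
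$$e^{-z}\left[\tilde g\cdot\Big(a_2+\frac{(a_1a_2-\phi_1)z}h\Big)-g\cdot\Big(a_1z+\frac{(a_1^2+\phi_1)z^2}{2h}\Big)\right].$$
Integration by parts gives $\int e^{-z}\tilde g=m_0$ and $\int ze^{-z}\tilde g=m_0+m_1$, up to $O(e^{-ch})$. The calculation for $P_{21}$ exchanges $a_1$ with $a_2$ and negates $g$ and $\phi_1$. So, each up to $O(h^{-2})$,
$$\begin{aligned}
h^2\partial P_1&=m_0,\\
h^2\partial P_{12}&=a_2m_0-a_1m_1+\big[(a_1a_2-\phi_1)(m_0+m_1)-(a_1^2+\phi_1)m_2\big]/h,\\
h^2\partial P_{21}&=a_2m_1-a_1m_0-\big[(a_1a_2+\phi_1)(m_0+m_1)-(a_2^2-\phi_1)m_2\big]/h.
\end{aligned}$$
Note that $a_1a_2(a_2-a_1)-\phi_1=2\zeta/9$ and $M_0+M_1+M_2=3M_1+2\Gamma$. Uniformly as $h\to\infty$, we get
$$\begin{aligned}
\Phi_1&:=h^2\partial P_1\ \to\ M_0,\\
\Phi_2&:=h^2(a_2\partial P_1-\partial P_{12})/a_1\ \to\ M_1,\\
\Phi_3&:=h^3\big(a_2\partial P_{12}+a_1\partial P_{21}-(a_2^2-a_1^2)\partial P_1\big)\ \to\ \tfrac29\,\zeta\,(3M_1+2\Gamma).
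\end{aligned}$$

*An exact solution.* Use $(M_0,M_1,\zeta)\in[-10^{-3},10^{-3}]^3$ as coordinates in place of $(\xi_0,\xi_1,\zeta)$. On this cube, $3M_1+2\Gamma>0.09$. So for large $h$, each continuous function $\Phi_j$ is negative on the face where the $j$th coordinate is smallest, and positive on the opposite face. The Poincaré–Miranda theorem (Kulpa, 1997) states that such functions have a common zero. At that zero, $\partial P_1=\partial P_{12}=\partial P_{21}=0$. ∎

### A.2 Lower bounds

**Proof of Lemma 5.1.** The claim about $\log p_j$ is immediate in cases (i)–(iii). In case (iv) it follows from $e^{u_j}\le1$ and $\log(1+3\varepsilon)>2\varepsilon$.

In this proof take $w_j=e^{u_j}\asymp1$, and write $\bar t=\min\{t,1\}$. For an item with $w\asymp1$ and $a/w\le3/4$, differentiating $\lambda=ae^{-wt}/(1-F)$ gives
$$\frac{\partial\log\lambda}{\partial\log a}=O(1),\qquad\frac{\partial\log\lambda}{\partial w}=-t-\frac{\int_0^taye^{-wy}dy}{1-F(t)}=-t+O(\bar t^{\,2}),\qquad\frac{\partial\log\lambda}{\partial t}=O(1).\tag{4}$$
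We claim that the new model can be generated by independent arrival times whose hazards $\tilde\lambda_j$ satisfy
$$\big|\log(\tilde\lambda_j/\lambda_j)(t)\big|\le C\varepsilon\,\bar t^{\,d}(1+t)\quad(j\in S),\qquad\tilde\lambda_j=\lambda_j\quad(j\notin S).\tag{5}$$
Here $S$ is the set of changed items, and $d=0,1,1,2$ in cases (i)–(iv) respectively.

For (i), change $a_i$ and keep $w_i$. For (ii) and (iii), keep $a$ and multiply $w_j$ by $e^{3\varepsilon}$ for $j\in S$. In these cases (5) follows directly from (4).

For (iv), keep $a$, replace each $w_j$ by $w_j+3\varepsilon$, and apply $\psi^{-1}$ to all arrival times, where $\psi(0)=0$ and $\psi'(t)=e^{3\varepsilon\bar t}$. This last operation does not affect rankings. The resulting hazards are
$$\tilde\lambda_j(t)=\psi'(t)\,\lambda\big(\psi(t);\,a_j,\,w_j+3\varepsilon\big).$$
Since $\psi(t)-t=O(\varepsilon t\bar t)$, (4) gives $\log(\tilde\lambda_j/\lambda_j)=3\varepsilon(\bar t-t)+O(\varepsilon t\bar t)$. The first term vanishes for $t\le1$, which proves (5).

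In every case, both races have $f_j(t)\le Cp_je^{-ct}$ and $F_j(t)\ge cp_j\bar t$. By a Chernoff bound, both have at least $k$ arrivals with probability at least $1/2$. The rest of the argument uses only these facts and (5), so it covers both directions of the divergence.

Observe the unconditioned race, including times, until the $k$th arrival, or forever if there is none. The likelihood is the product of the hazards at the observed arrivals, times the exponential of minus the integrated hazards of the waiting items (Andersen et al., 1993). Put $L_j=\log(\tilde\lambda_j/\lambda_j)$, and let $N_j(t)$ count the arrivals other than $j$ by time $t$. The expected log-likelihood ratio is
$$\mathrm{KL}=\sum_{j\in S}\int_0^\infty f_j(t)\,\Pr(N_j(t)<k)\,\big(e^{L_j(t)}-1-L_j(t)\big)\,dt.$$
Markov's inequality applied to $e^{-N_j(t)}$ gives
$$\Pr(N_j(t)<k)\le\min\{1,e^{k-c\mu\bar t}\}\le e^{1-c\mu\bar t/k}.$$
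Now use $e^y-1-y\le y^2e^{|y|}$ and (5). For small $\varepsilon$,
$$\mathrm{KL}\le C\varepsilon^2\sum_{j\in S}p_j\int_0^\infty\bar t^{\,2d}\,e^{-ct}\,e^{-c\mu\bar t/k}\,dt\le C\varepsilon^2\Big(\frac k\mu\Big)^{2d+1}\sum_{j\in S}p_j.$$
By the chain rule for divergence, conditioning on an observed event of probability at least $1/2$ at most doubles this bound. Discarding the times cannot increase it. This yields the four entries of the table. ∎

**Proof of Theorem 5.2.** Give $\lfloor n/2\rfloor$ *rare* items the probability $2\rho$. Their total is at most $\mu/2$. Give the remaining items a common probability that makes $\sum_ip_i=3\mu/2$. This common value lies in $[\mu/n,3\mu/n]\subseteq[2\rho,3/4]$. Within each of the two groups, split the utilities as evenly as possible between $0$ and $-B/2$. The utility variance is then $(B/4)^2(1-O(1/n))$. For small $\varepsilon$, this base model and all its modifications in Lemma 5.1 lie in $\Theta(n,\mu,\rho)$.

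An estimator as in the theorem distinguishes the base model from modification (iv), with error at most $1/10$ under each. By Pinsker's inequality, it needs $N\ge c\mu^4/(k^5\varepsilon^2)$ rankings.

If (iii) is applied to a uniformly random rare item, the estimator also identifies that item with probability at least $9/10$. Fano's inequality (Tsybakov, 2009) then gives
$$\frac9{10}\le\frac{CN\varepsilon^2\rho k^3/\mu^3+\log2}{\log\lfloor n/2\rfloor}.$$
Together these bounds give $N\ge cN_{\rm joint}$. Modifications (i) and (ii) leave the utilities unchanged, and the same two arguments applied to them give $N\ge cN_{\rm known}$. ∎

### A.3 Expansions of the top-$m$ rates

Let $t_0=\mu/(10L)$. In a regular race and for $t\le t_0$, we have $F_i(t)\le0.1$ and $0.9a_i\le f_i(t)=a_ie^{-w_it}\le a_i$. Moreover, $f_i$ and $\lambda_i$ both equal $a_i(1+O(t/\mu))$. In this subsection, integrals without limits are over $[0,t_0]$. We often use that any fixed power of $\mu$ times $e^{-c\mu}$ is $O(\tau^3)$.

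Fix $i\ne j$. Let $P_m(t)$ be the probability that exactly $m-1$ items other than $i,j$ have arrived by time $t$, so that $G_m=P_1+\dots+P_m$. Both functions depend on the pair $i,j$. Write $(m)_d=m(m+1)\cdots(m+d-1)$.

**Lemma A.1.** *In a regular race, for $1\le m\le3\ell$ and $0\le d\le4$, we have $G_m(t_0)\le e^{-c\mu}$ and*
$$\int t^dP_m=(m)_d+O(\tau\ell^d),\qquad\int t^dG_m=\frac{(m)_{d+1}}{d+1}+O(\tau\ell^{d+1}).$$
*This remains true if $\sum_la_l=1$ is relaxed to $\sum_la_l=1+O(\tau)$.*

*Proof.* The number $N(t)$ of arrivals other than $i,j$ has mean at least $0.8t$ on $[0,t_0]$. Hence
$$G_m(t)\le e^m\,\mathbb Ee^{-N(t)}\le e^{3\ell-t/2}.$$
This gives the bound on $G_m(t_0)$. Together with $G_m\le1$, it also gives $\int t^dG_m=O(\ell^{d+1})$.

Next, $-G_m'=\Lambda_mP_m$, where $\Lambda_m(t)$ is the expected total hazard of the waiting items other than $i,j$, given $N(t)=m-1$. The $m+1$ excluded items have total $a$-value $O(\tau)$. So $\Lambda_m=1+O(\tau+t/\mu)$ and $\Lambda_m\ge1/2$. Integrating by parts,
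$$\int t^d\Lambda_mP_m=\mathbf 1\{d=0\}+d\int t^{d-1}G_m-t_0^dG_m(t_0).$$
Using $\Lambda_m\ge1/2$, we first get $\int t^dP_m=O(\ell^d)$ for $d\le5$. Using the expansion of $\Lambda_m$, we then get, for $d\le4$,
$$\int t^dP_m=\mathbf 1\{d=0\}+d\sum_{m'\le m}\int t^{d-1}P_{m'}+O(\tau\ell^d).$$
Both formulas follow by induction on $d$, since $d\sum_{m'\le m}(m')_{d-1}=(m)_d$. ∎

Let $q^0_{i,m}$ be the unconditioned probability that $i$ is among the first $m$ arrivals and $T_i\le t_0$. The next lemma lets us work with $q^0$. Write $D=X+V+\Delta$.

**Lemma A.2.** *Every regular $\theta'$ has $(q^*_{i,m}-q^0_{i,m})(\theta')=O(a'_ie^{-c\mu})$. If also $X,V,\Delta\le\eta$, then $\theta'$ has fewer than $k$ arrivals with probability at most $e^{-c\mu}$, we have $(q_{i,m}-q^0_{i,m})(\theta')=O(a_ie^{-c\mu})$, and*
$$\big|(q_{i,m}-q^0_{i,m})(\theta')-(q_{i,m}-q^0_{i,m})(\theta)\big|\le Ce^{-c\mu}\Big(a_iD+\big|q^0_{i,m}(\theta')-q^0_{i,m}(\theta)\big|\Big).$$

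*Proof.* Let $A_1$ be the probability that $i$ is among the first $m$ arrivals and arrives after $t_0$. Let $A_2$ be the probability that $i$ is among the first $m$ arrivals and fewer than $k$ items arrive. Let $A_3$ be the probability that fewer than $k$ items arrive. Then
$$q^*-q^0=A_1,\qquad q-q^0=\frac{A_3q^0+A_1-A_2}{1-A_3}.\tag{6}$$
Under $\theta'$, we have $\Pr(T_i<\infty)\le L\mu a'_i$. Independence and Lemma A.1 then give the first claim.

Now suppose $X,V,\Delta\le\eta$. Consider any *hybrid* race, in which each item takes its parameters from either $\theta$ or $\theta'$, and delete up to two items. The expected number of arrivals is at least $(1-C\eta)\mu-2$, whereas $k\le\mu/\alpha$. The expected number by time $t_0$ is at least $c\mu$, whereas $3\ell=3\tau\mu$. Call an outcome *bad* if fewer than $k$ of the remaining items arrive, or fewer than $3\ell$ of them arrive by $t_0$. For small $\eta$ and $\tau$, a Chernoff bound shows that this has probability at most $e^{-c\mu}$.

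The events defining $A_1,A_2,A_3$ each force a bad outcome, and the first two also force $T_i<\infty$. Hence $A_3\le e^{-c\mu}$ and $A_1,A_2=O(a_ie^{-c\mu})$. Since $q^0\le C\mu a_i$, (6) gives the bound on $q-q^0$.

For the last claim, the $L^1$ distance between $a_je^{-w_jt}$ and $a'_je^{-w'_jt}$ on $[0,\infty)$ is $O(\mu a_jD)$. This also bounds the total variation distance between the two laws of $T_j$. Indeed, the laws have these densities until the first time that one distribution function reaches 1, and their remaining masses then differ by at most the $L^1$ distance. If that time is infinite, the remaining masses both sit at $\infty$.

Pass from $\theta$ to $\theta'$ one item $j$ at a time. Each step changes $A_1,A_2,A_3$ by at most this total variation distance times the probability of a bad outcome with $i$ and $j$ deleted. For $A_1,A_2$ and $j\ne i$, there is a further factor $\Pr(T_i<\infty)=O(\mu a_i)$. Summing over $j$, we find that $A_3$ changes by $O(e^{-c\mu}D)$, and that $A_1,A_2$ change by $O(a_ie^{-c\mu}D)$. Substituting in (6) finishes the proof. ∎

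Let $Q_i(t)$ be the probability that fewer than $m$ items other than $i$ have arrived by time $t$. For any $j\ne i$,
$$q^0_{i,m}=\int f_iQ_i,\qquad Q_i=G_m-F_jP_m.\tag{7}$$

**Proof of Lemma 6.1.** By (7),
$$a_jq^0_{i,m}-a_iq^0_{j,m}=\int(a_jf_i-a_if_j)G_m-\int(a_jf_iF_j-a_if_jF_i)P_m.$$
The two parentheses equal $a_ia_j[-(w_i-w_j)t+O(t^2/\mu^2)]$ and $a_ia_j[(a_j-a_i)t+O(t^2/\mu^2)]$. Lemmas A.1 and A.2 therefore give
$$a_jq_{i,m}-a_iq_{j,m}=m\,a_ia_j\Big[a_i-a_j-\frac{m+1}2(w_i-w_j)+O(\tau^2)\Big].$$
Sum over $j$, using $\sum_ja_j=1$ and $\sum_jq_{j,m}=m$. ∎

**Proof of Lemma 6.2.** We prove (2) with $q^0$ in place of $q$, for every regular $\theta'$ with $X\le1/2$. That formula implies $|q^0_{i,m}(\theta')-q^0_{i,m}(\theta)|=O(\ell a_iD)$, so both claims then follow from Lemma A.2. Note that regularity gives $V,\Delta=O(1)$.

*An exact derivative.* Move linearly from $\theta$ to $\theta'$ as a parameter runs over $[0,1]$, and denote derivatives in this parameter by dots. Each intermediate race $(\tilde a,\tilde w)$ is regular. By (7), $Q_i$ is a multilinear function of the values $F_j(t)$, $j\neq i$, with partial derivatives $-P_m$. Hence
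$$\dot Q_i=-\sum_{j\ne i}\dot F_jP_m,\qquad\frac{dQ_i}{dt}=-\sum_{j\ne i}f_jP_m.$$
Put $K_i=\dot F_i/f_i$. Integrating $\int\dot f_iQ_i$ by parts gives
$$\dot q^0_{i,m}=\dot F_i(t_0)Q_i(t_0)+\sum_{j\ne i}\int f_if_j\,(K_i-K_j)\,P_m.\tag{8}$$
The boundary term is $O(\mu a_iDe^{-c\mu})=O(a_iR)$.

*Expanding the derivative.* Let $\tilde x_i=a_ix_i/\tilde a_i$. Then $|\tilde x_i|\le2X$ and $\sum_i\tilde a_i\tilde x_i=0$. We have
$$K_i(t)=\int_0^t\big(\tilde x_i-(\delta+v_i)y\big)e^{\tilde w_i(t-y)}dy=\tilde x_it-(\delta+v_i)\frac{t^2}2-\delta\tilde w_i\frac{t^3}6+O(r(t)),$$
where $r(t)=Xt^2/\mu+Vt^3/\mu^2+\Delta t^4/\mu^3$. The term $\delta t^2/2$ cancels in $K_i-K_j$. Since $f_if_j=\tilde a_i\tilde a_j(1+O(t/\mu))$, it follows that
$$f_if_j(K_i-K_j)=\tilde a_i\tilde a_j\Big[(\tilde x_i-\tilde x_j)t-(v_i-v_j)\frac{t^2}2-\delta(\tilde w_i-\tilde w_j)\frac{t^3}6+O(r(t))\Big].$$
Integrate against $P_m$ using Lemma A.1. All the errors are $O(\tilde a_i\tilde a_j\ell R)$. Summing over $j$ in (8) gives
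$$\frac{\dot q^0_{i,m}}m=\tilde a_i\Big[\tilde x_i-\frac{m+1}2\Big(v_i-\sum_j\tilde a_jv_j\Big)-\frac{(m+1)(m+2)}6\,\delta\Big(\tilde w_i-\sum_j\tilde a_j\tilde w_j\Big)+O(R)\Big].$$

*Returning to the true parameters.* We have $\tilde a_i\tilde x_i=a_ix_i$, and
$$\tilde a_i\Big(v_i-\sum_j\tilde a_jv_j\Big)=a_i\Big(v_i+O\Big(\frac{XV}\mu\Big)\Big),\qquad\tilde a_i\Big(\tilde w_i-\sum_j\tilde a_j\tilde w_j\Big)=a_i\Big(\omega_i+O\Big(\frac{X+V}\mu\Big)\Big).$$
These substitutions cost $a_i\,O(\tau XV+\tau^2\Delta(X+V))=a_i\,O(R)$. So $\dot q^0_{i,m}/m$ equals the right side of (2) along the whole segment. Integrating over the segment completes the proof. ∎

### A.4 Analysis of the algorithms

We use Bernstein's inequality and the Efron–Stein inequality (Boucheron et al., 2013). The latter says that a function $Y$ of independent variables has $\operatorname{Var}Y\le\frac12\sum_j\mathbb E(Y-Y^{(j)})^2$, where $Y^{(j)}$ is obtained by resampling the $j$th variable.

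**Lemma A.3.** *Take $M$ independent copies of a race, conditioned on an event of probability at least $1/2$ (possibly the sure event). Suppose its top-$m$ rates are $O(\ell a_i)$, and let $e_{i,m}$ be the error of the empirical rate. For $0<\zeta\le1$ and any fixed vector $s$,*
$$\Pr\big(|e_{i,m}|>\zeta\ell a_i\big)\le2e^{-cM\zeta^2\ell a_i},\qquad\Pr\Big(\Big|\sum_is_ie_{i,m}\Big|>\zeta\ell\|s\|_\infty\Big)\le\frac C{M\zeta^2\ell}.$$

*Proof.* The first bound is Bernstein's inequality. For the second, let $Y$ be the sum of $s_i$ over the first $m$ arrivals. Resampling $T_j$ changes $Y$ by at most $2\|s\|_\infty$, and only if $j$ is among the first $m$ arrivals before or after resampling. Thus $\operatorname{Var}Y\le4m\|s\|_\infty^2$ in the unconditioned race. Conditioning at most doubles the variance, and Chebyshev's inequality applies. ∎

**Proof of Theorem 6.3.** It suffices to obtain error $O(\varepsilon)$, since $\varepsilon$ can be rescaled.

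*Sampling error.* We require the first sample and every item-step simulation to satisfy
$$|e_{i,m}|\le\varepsilon\tau\,\ell a_i\quad\text{for all }i,m.\tag{9}$$
We require the second sample and every level-step simulation to satisfy
$$\Big|\sum_is_ie_{i,m}\Big|\le\varepsilon\tau^2\,\ell\|s\|_\infty\quad\text{for all }m.\tag{10}$$
The vector $s$ depends only on the first sample. By (1) and Lemma A.3, the two samples meet these requirements with probability at least $0.99$ once
$$N\ge\frac C{\varepsilon^2}\Big(\frac{\mu\log n}{\tau^2\ell\rho}+\frac1{\tau^4\ell}\Big)\asymp N_{\rm joint}.$$
We show below that, as long as no requirement has failed, each simulated race satisfies the relevant hypothesis of Lemma 6.2. Its rates are then $O(\ell a_i)$, and by Lemma A.2 a redraw has probability at most $e^{-c\mu}$. Each simulation has size $JN$. Given the past, it therefore violates its requirement or its limit on draws with probability at most $1/(100J)$. So all requirements hold with probability at least $9/10$, and we assume them from now on.

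*Initialization.* Measure the error of a guess by
$$E=X/\tau+V+\Delta.$$
Lemma 6.1 and (9) give $X=O(\tau)$ and $s_i=\omega_i+O((\tau+\varepsilon)/\mu)$. By (1),
$$\kappa\asymp\mu^{-2},\qquad\sum_ia_is_i\omega_i=\kappa\,(1+O(\tau+\varepsilon)).\tag{11}$$
The initial weights lie between $\|s\|_\infty$ and $3\|s\|_\infty$. So the initial guess meets the bounds in the definition of regularity with a factor of 2 to spare. It has $V=O(\tau+\varepsilon)$ and $E=O(1)$.

We now analyze one round, writing $E$ for the error at its start. In the first round we use the second part of Lemma 6.2. Its extra error $O(e^{-c\mu})=O(\tau^3)$ amounts to replacing $\varepsilon$ by $\varepsilon+\tau$ in what follows.

*Item step.* By (2) and (9),
$$d_{i,m}=a_i\Big[x_i-\frac{m+1}2v_i+O(\tau^2E+\varepsilon\tau)\Big].$$
Since $XV=O(\tau E)$, this gives
$$\hat v_i=v_i+O\Big(\frac{\tau E+\varepsilon}\mu\Big),\qquad d_{i,\ell}+\frac{\ell+1}2a'_i\hat v_i=a_i\big[x_i+O(\tau^2E+\varepsilon\tau)\big].$$
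Rescaling $a'$ multiplies it by $1+O(\tau^2E+\varepsilon\tau)$. After the step, therefore, $X/\tau+V=O(\tau E+\varepsilon)$, and $\Delta$ has changed by $O(\tau E+\varepsilon)$.

*Level step.* Taking a second difference over $m=\ell,2\ell,3\ell$ removes the $x$ and $v$ terms of (2), and leaves $a_i[-\ell^2\delta\omega_i/3+O(R)]$. By (10) and (11), in terms of the errors after the item step,
$$\mu|\hat\delta-\delta|=O\big((\tau+\varepsilon)\Delta+R/\tau^2+\varepsilon\big)=O\big((\tau+\varepsilon)\Delta+X/\tau+V+\varepsilon\big).$$
This step does not change $x$ or $v$. So a complete round gives
$$E_{\rm new}\le C(\tau+\varepsilon)E+C\varepsilon.\tag{12}$$

*Convergence.* The first item step changes each weight by $O((\tau+\varepsilon)/\mu)$, because the initial $V$ is $O(\tau+\varepsilon)$. So the guess is still regular for the first level step. At the end of the first round, $E=O(\tau+\varepsilon)$.

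Take $\tau_0$ and $\varepsilon_0$ small. Then (12) becomes $E_{\rm new}\le E/4+C\varepsilon$ in later rounds. By induction, every later guess, including those between steps, has error $O(\tau+\varepsilon)$. It is therefore regular with $X,V,\Delta\le\eta$, as required.

After $J$ rounds, $E=O(\varepsilon+4^{-J})=O(\varepsilon)$. By (1), $a'_i/a_i$ and $w'_i/w_i$ are both $1+O(\varepsilon)$, so the output is $O(\varepsilon)$-accurate. The algorithm draws $O(J^2N)$ races, each at cost $O(n\log n)$. ∎

**Proof of Corollary 4.3.** Run Algorithm 1 for infinitely many rounds with $\ell=1$, using exact rates in place of all empirical and simulated ones. Its guesses depend only on $k$ and the given rates. For any model of the stated kind with these rates, the preceding analysis applies with $\mu=\sum_ip_i$, $\rho=\min_ip_i$ and $\varepsilon=0$. So the guesses converge to that model's $(a,w)$. Since a sequence has at most one limit, all such models have the same $(a,w)$. ∎

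**Proof of Theorem 6.4.** Let $\gamma_i=e^{u_i-\max_ju_j}$, so that $w=\beta\gamma$ for an unknown $\beta\asymp1/\mu$. The variant maintains $a'$ and $\beta'$, with $w'=\beta'\gamma$. It starts from
$$a'_i=\frac{\hat q_{i,\ell}}\ell,\quad s_i=\gamma_i-\sum_ja'_j\gamma_j,\quad\kappa=\sum_ia'_is_i^2,\quad\beta'=\frac2{\ell\kappa}\sum_is_i\Big(\frac{\check q_{i,\ell}}\ell-\frac{\check q_{i,2\ell}}{2\ell}\Big).$$
It redraws short races in every round. With $d$ defined as in Algorithm 1, its item and level steps are
$$a'_i\leftarrow a'_i-d_{i,\ell},\qquad\qquad\beta'\leftarrow\beta'-\frac2{\ell\kappa}\sum_is_i(d_{i,\ell}-d_{i,2\ell}).$$
The item step preserves $\sum_ia'_i=1$.

We require (9) with $\varepsilon$ in place of $\varepsilon\tau$, and (10) with $\varepsilon\tau$ in place of $\varepsilon\tau^2$. As before, Lemma A.3 shows that $N\ge CN_{\rm known}$ suffices.

Write $\beta'=(1+y)\beta$. Then $v_i=y\omega_i$ and $V,\Delta=O(|y|)$. By Lemma 6.1, initially $X=O(\tau+\varepsilon)$. Hence $\kappa\asymp1$ and $\sum_ia_is_i\omega_i=\beta\kappa(1+O(\tau+\varepsilon))$. A second use of Lemma 6.1 gives $|y|=O(\tau+\varepsilon)$. So (2) applies from the start. Apart from sampling error, it reads
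$$d_{i,m}=a_i\Big[x_i-\frac{m+1}2\,y\,\omega_i+O(\tau X+\tau^2|y|)\Big].$$
The item step leaves $X_{\rm new}=O(\tau X+\tau|y|+\varepsilon)$. The level step then leaves $|y_{\rm new}|=O((\tau+\varepsilon)|y|+X_{\rm new}+\varepsilon)$. Thus $X+|y|$ obeys (12), and we conclude as before. ∎

### A.5 Long tails

**Proof of Theorem 7.1.** Optimality follows from Theorem 5.2 with $n=\lfloor\mu/(2\rho)\rfloor$. For the upper bound, note that $3\ell+1\le k$, because $k\ge4$ and $\tau_0\le1/4$. Also, (1) and the lemmas of Appendix A.3 do not use a lower bound on $\min_ip_i$.

*Selecting items.* Take a pilot sample of size
$$N_0=\frac C{\varepsilon_0^2}\Big(\frac{\mu\log(\mu/\rho)}{\tau^2\ell\rho}+\frac1{\tau^4\ell}\Big).$$
By Lemma 6.1, we can choose $\gamma=c\ell\rho/\mu$ so that $p_i\ge\rho$ implies $q_{i,\ell}\ge2\gamma$. Let $H=\{i:\hat q_{i,\ell}\ge\gamma\}$.

An item with $q_{i,\ell}<\gamma/10$ enters $H$ with probability at most
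$$(eq_{i,\ell}/\gamma)^{N_0\gamma}\le(2eq_{i,\ell}/\gamma)\,2^{-N_0\gamma}.$$
Since $\sum_iq_{i,\ell}=\ell$, these probabilities total at most $0.01$, whatever $n$ is. There are only $O(\mu/\rho)$ other items. By Lemma A.3, with probability at least $0.99$ they all satisfy (9) with $\varepsilon_0$ in place of $\varepsilon$. We may thus assume that $H$ contains every item with $p_i\ge\rho$, and that every $i\in H$ has $a_i\ge c\rho/\mu$ and satisfies that bound.

*Initialization.* Define $a'_i$ and $s_i$ for $i\in H$ as in step 1 of Algorithm 1, and put $A=\sum_{i\in H}a'_i$. By (A1) and (A3), $A\asymp1$. Subtract from $s$ its $a'$-weighted mean over $H$. Then set $w'=s$ and $\kappa=\sum_{i\in H}a'_is_i^2$. Nothing will be simulated, so negative guesses for the weights are harmless.

For the analysis, change the true unit of time by a factor $1+O(\tau)$ so that $\sum_{i\in H}a_i=A$. Lemma A.1 still applies. Define $x,\delta,v,\omega$ and the error measures on $H$ only, taking means with weights $a_i/A$. As before, $E=O(1)$. By (A3), (11) holds with sums over $H$ and with $\varepsilon_0$ in place of $\varepsilon$.

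*A substitute for (2).* For $i\in H$, let
$$Y_{i,m}=\sum_{j\in H\setminus\{i\}}(Z_{ij}-Z_{ji}).$$
Suppose the current guess has $E=O(1)$. Then $|w'_j|=O(1/\mu)$ for all $j\in H$, and so
$$|Y_{i,m}|\le C\big(\ell a_i+\mathbf 1\{i\text{ is in the top }m+1\}\big).\tag{13}$$
From $f_i=a_i-w_iF_i$ we get
$$a'_i-w'_iF_i=(1+x_i)f_i-(\delta+v_i-w_ix_i)F_i.$$
On $[0,t_0]$ we also have $F_i=f_i\cdot(t+w_it^2/2+O(t^3/\mu^2))$. By (3), the integrand of $\mathbb E(Z_{ij}-Z_{ji})$ on this interval is therefore
$$a_ia_j\Big[x_i-x_j-(v_i-v_j)t-\delta(w_i-w_j)\frac{t^2}2+O\Big(\frac{Xt}\mu+\frac{Vt^2}{\mu^2}+\frac{\Delta t^3}{\mu^3}\Big)\Big]G_m.$$
Times after $t_0$ contribute $O(a_ia_je^{-c\mu})$. By (13) and the bound on bad outcomes in the proof of Lemma A.2, conditioning on $k$ arrivals changes $\mathbb EY_{i,m}$ by $O(a_ie^{-c\mu})$. Apply Lemma A.1 and sum over $j$. For observed rankings, this gives
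$$\frac{\mathbb EY_{i,m}}{mA}=a_i\Big[x_i-\frac{m+1}2v_i-\frac{(m+1)(m+2)}6\,\delta\,\omega_i+O(R+e^{-c\mu})\Big].\tag{14}$$

*Variances.* By (13), $Y_{i,m}$ is bounded and has second moment $O(\ell a_i)$. For the pooled statistic, let $r_{m+1}$ be the $(m+1)$st arrival. With all indices in $H$,
$$\sum_is_iY_{i,m}=\sum_{j\text{ in top }m}\ \sum_ia'_i(s_i-s_j)+\sum_{\substack{i\text{ in top }m\\ j=r_{m+1}}}a'_i(s_i-s_j)-\sum_{\substack{i\text{ before }j\\ j\text{ in top }m+1}}w'_i(s_i-s_j).$$
Resampling one arrival time affects the top-$(m+1)$ list only if that item is on the list before or after. In that case it causes at most one deletion and one insertion.

The first sum then changes by $O(1/\mu)$. The second has total size $O(m/\mu^2)$. In the third, $O(m)$ terms of size $O(1/\mu^2)$ change. So the total change is $O(1/\mu)$, and Efron–Stein gives variance $O(\ell/\mu^2)$, which conditioning at most doubles. Both bounds of Lemma A.3 therefore hold for the errors of sample averages of $Y_{i,m}$.

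*Iteration.* Run $J=\lceil\log_2(1/\varepsilon)\rceil$ rounds of the item and level steps on $H$, rescaling $a'$ to sum to $A$. In each step of round $r$, take $d_{i,m}$ to be the average of $Y_{i,m}/(mA)$ over a fresh batch of $C\,4^r(J+1-r)^2N_0$ rankings.

Requirements (9) and (10), with $\varepsilon_02^{-r}$ in place of $\varepsilon$, then fail in round $r$ with probability at most $0.01/(J+1-r)^2$. So they hold in all rounds with probability at least $0.98$. The derivation of (12), with (14) in place of (2), gives
$$E_r\le\tfrac14E_{r-1}+C\big(\varepsilon_02^{-r}+e^{-c\mu}\big).$$
Hence $E$ stays bounded, and $E_J=O(2^{-J}+e^{-c\mu})=O(\varepsilon)$. The output of step 3 is $O(\varepsilon)$-accurate on $H$.

The batches contain $O(4^JN_0)=O(N_0/\varepsilon^2)$ rankings in total, and processing a ranking takes time polynomial in $k$ and $|H|=O(\mu/\rho)$. Rescaling $\varepsilon$ and decreasing $c$ completes the proof. ∎
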